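\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[parfill]{parskip}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\Eg}{\mathbf{E}_g}
\newcommand{\K}{\mathbf{K}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\Th}{\mathbf{\Theta}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}

\title{On the Expected Stability of Graph Convolutional Neural Networks:\\ A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph convolutional neural networks (GCNNs) are often evaluated on graphs whose edges have been altered. The main theorem of Zhang, Kenlay, Zhang, Cucuringu and Dong (2025) bounds the resulting mean-square change of an $L$-layer embedding through the second moments of the input. That theorem cannot be proved as stated: it is false for every $L\ge2$, already for a ReLU network on two vertices. We prove a corrected bound under exactly the same hypotheses and show that it is the best possible bound of its form. The proof follows a single quantity through the layers, and dispenses with the separate estimate of the hidden features and the unrolled error recursion of earlier arguments. We also determine the exact range of parameters in which the original inequality remains valid.
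\end{abstract}

\section{Introduction}

A GCNN turns signals on the vertices of a graph into embeddings by alternating a graph filter with learned linear maps and pointwise nonlinearities. Since the same filter appears in every layer, a change to the edges enters the computation once per layer. A stability theorem has to say how these contributions add up.

Zhang et al.~\cite{zhang} studied this question for random signals. Their main result \cite[Theorem~2]{zhang}, reproduced as \eqref{eq:claim} below, asserts that the expected \emph{squared} change of a normalized network grows at most linearly with depth. Our aim was a simpler proof of this result, but the inequality is false: on two vertices, with one edge deleted, it reads $18\le16$. We therefore prove the sharp statement that replaces it. The contributions are as follows.

\textit{A corrected bound with a short proof (Section~\ref{sec:stab}).}
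We bound the expected embedding perturbation for all filters, activations, widths and distributions allowed in \cite{zhang}. The proof is one inequality between consecutive values of a potential. It invokes no result from \cite{zhang} or from other work on stability.

\textit{Counterexamples and optimality (Section~\ref{sec:interp}).}
We refute the original inequality for both the GIN and the GCN filter, and show that the corrected bound is sharp. The original inequality becomes true if its right side is multiplied by $L$. It also holds verbatim if the assumed bound on the filter norms has a slack of $\sqrt2$. Neither constant can be lowered.

\textbf{Related work.}
The closest correct result is the worst-case bound of Kenlay, Thanou and Dong \cite[Proposition~3]{kenlay} for ReLU GCNs, whose proof is the simplest earlier one we know. It splits the error at each layer into an inherited part and a new part, bounds the hidden features by one induction, and feeds that bound into a second induction for the error. This scheme appears earlier in Neyshabur, Bhojanapalli and Srebro \cite[Lemma~2]{ney} and in Gama, Bruna and Ribeiro \cite{gama}. It is also used in the recent bounds of Gany et al.\ \cite[Theorem~1]{gany} and of Deberaldini Netto, Brown and Ruiz \cite[Theorem~III.5]{netto}.

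We take the error splitting from these works. The probabilistic formulation, and the idea of retaining the first-layer error exactly, come from \cite{zhang}. With that term retained, the scheme of \cite{kenlay} would also lead to our corrected bound. Our simplification is to replace its two inductions by one potential that pays for future errors in advance, a standard device in amortized analysis \cite{tarjan}. We are not aware of an earlier correction of \cite[Theorem~2]{zhang}. The identity for linear filters in \cite{zhang}, since applied to signed graphs in \cite{signed}, is unaffected.

\section{Preliminaries and problem formulation}

\subsection{Notation and definitions}

\textbf{Norms.}
We write $\|\cdot\|$ for the spectral norm, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. The definition of $\|\cdot\|$, applied to the columns or rows of $Y$, gives $\|\mathbf{B}Y\|_F\le\|\mathbf{B}\|\|Y\|_F$ and $\|Y\mathbf{B}\|_F\le\|\mathbf{B}\|\|Y\|_F$.

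\textbf{Graph Filters.}
Let $\mathbf{S}$ and $\mathbf{S}_p$ be shift operators, such as the adjacency matrices $\A$ and $\A_p$, of a graph and its perturbation on the same $n$ vertices. For a fixed filter function $g$, put
\[
\G=g(\mathbf{S}),\qquad \G_p=g(\mathbf{S}_p),\qquad \Eg=\G-\G_p .
\]

\textbf{Graph Convolutional Neural Networks.}
Fix weights $\Th^{(l)}\in\R^{d_{l-1}\times d_l}$, with $d_0=d$, and entrywise activations $\sigma^{(l)}$ for $1\le l\le L$. Starting from $X^{(0)}=X_p^{(0)}=X\in\R^{n\times d}$, the two graphs produce
\[
X^{(l)}=\sigma^{(l)}\big(\G X^{(l-1)}\Th^{(l)}\big),\qquad
X_p^{(l)}=\sigma^{(l)}\big(\G_pX_p^{(l-1)}\Th^{(l)}\big).
\]
The hypotheses of \cite{zhang}, which we keep throughout, are
\begin{align}
&\|\G\|\le C\ \text{ and }\ \|\G_p\|\le C, \tag{A1}\\
&\sigma^{(l)}\text{ is $C_\sigma$-Lipschitz for }1\le l\le L, \tag{A2}\\
&\sigma^{(l)}(0)=0\text{ for }1\le l\le L-1. \tag{A3}
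\end{align}
We abbreviate $c_l=C_\sigma\|\Th^{(l)}\|$ and $M=C^{L-1}c_1\cdots c_L$, so that $M^2=C_\sigma^{2L}C^{2L-2}\prod_{l=1}^L\|\Th^{(l)}\|^2$.

\subsection{Problem formulation}

Let the columns of $X$ be i.i.d.\ with second-moment matrix $\K=\E[X_{:,i}X_{:,i}^T]$. The task is to bound the \emph{expected embedding perturbation} $\Delta$ in terms of $\alpha$ and $\beta$, where
\[
\Delta=\E\big\|X^{(L)}-X_p^{(L)}\big\|_F^2,\qquad
\alpha=\|\Eg\|\sqrt{\tr\K},\qquad
\beta=\sqrt{\langle\K,\Eg^T\Eg\rangle}.
\]
In this notation, \cite[Theorem~2]{zhang} claims that (A1)--(A3) imply
\begin{equation}\label{eq:claim}
\Delta\le dM^2\big((L-1)\alpha^2+\beta^2\big). \tag{$\star$}
\end{equation}

\section{Bounding the Embedding Perturbation of Graph Filters and GCNNs}\label{sec:stab}

Section~\ref{sec:one} records two elementary facts, and Section~\ref{sec:many} derives the multilayer bound from them.

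\subsection{Graph Filters and Single Layers}\label{sec:one}

For a fixed matrix $\mathbf{B}$, linearity of expectation gives $\E\|\mathbf{B}X\|_F^2=\langle\E[XX^T],\mathbf{B}^T\mathbf{B}\rangle=d\langle\K,\mathbf{B}^T\mathbf{B}\rangle$. Taking $\mathbf{B}=\|\Eg\|\I$ and $\mathbf{B}=\Eg$, we get
\begin{equation}\label{eq:mom}
\E\big[\|\Eg\|^2\|X\|_F^2\big]=d\alpha^2,\qquad \E\|\Eg X\|_F^2=d\beta^2 .
\end{equation}
In particular $\beta\le\alpha$. For $d=1$, the second identity is \cite[Theorem~1]{zhang}.

Next, (A2) applied entry by entry, together with (A3), shows that
\begin{equation}\label{eq:lip}
Y\mapsto\sigma^{(l)}(Y\Th^{(l)})\ \text{ is $c_l$-Lipschitz for $\|\cdot\|_F$, and sends $0$ to $0$ if $l<L$.}
\end{equation}

\subsection{Multilayer GCNNs}\label{sec:many}

\begin{theorem}[Corrected Stability of $L$-layer GCNNs]\label{thm:main}
Under (A1)--(A3), every input $X$ satisfies
\begin{equation}\label{eq:point}
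\|X^{(L)}-X_p^{(L)}\|_F\le M\big((L-1)\|\Eg\|\|X\|_F+\|\Eg X\|_F\big).
\end{equation}
Consequently,
\begin{equation}\label{eq:main}
\Delta\le dM^2\big((L-1)\alpha+\beta\big)^2 .
\end{equation}
\end{theorem}

For $L=1$ this is the single-layer bound \cite[Corollary~2]{zhang}. Replacing $\|\Eg X\|_F$ by $\|\Eg\|\|X\|_F$ in \eqref{eq:point} recovers the worst-case bound of \cite{kenlay}.

The proof, given in full in Appendix~\ref{pf:main}, uses the potential
\begin{equation}\label{eq:pot}
\Phi_l=\underbrace{\|\G X^{(l)}-\G_pX_p^{(l)}\|_F}_{\text{error so far}}
+\underbrace{(L-1-l)\,\|\Eg\|\,\|X^{(l)}\|_F}_{\text{reserve for the remaining filters}},\qquad 0\le l\le L-1 .
\end{equation}
Its first value $\Phi_0$ is the bracket in \eqref{eq:point}, and its last value $\Phi_{L-1}$ is the error after the final filter. In between, each filter moves one unit of reserve into the error, which gives $\Phi_l\le c_lC\,\Phi_{l-1}$.

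\begin{remark}
This one inequality replaces three steps of the earlier proofs: bounding every hidden feature matrix in terms of the input, inserting those bounds into the error recursion, and solving the resulting inhomogeneous recursion. The first layer needs no separate treatment. The reserve is exhausted before the last activation, which explains why (A3) is not required there. Independence of the columns is never used.
\end{remark}

\section{A Structural Interpretation of the Correction}\label{sec:interp}

The claim \eqref{eq:claim} adds the squares of $L$ contributions, whereas \eqref{eq:main} squares their sum. The discrepancy arises in the induction step of \cite[Appendix~B.4]{zhang}, which uses
\[
\|U+V\|_F^2\le\|U\|_F^2+\|V\|_F^2
\quad\text{for}\quad U=\Eg X^{(l)},\ \ V=\G_p\big(X^{(l)}-X_p^{(l)}\big).
\]
This requires $\langle U,V\rangle\le0$. But every layer sees the same perturbation, so the new error $U$ and the inherited error $V$ can point in the same direction. The next result shows that this defeats the statement itself.

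\begin{proposition}[Counterexamples]\label{prop:counter}
Let $L\ge2$. Take all widths and weights equal to $1$, ReLU activations with $C_\sigma=1$, and $C=\max(\|\G\|,\|\G_p\|)$. Let $\rho$ be the left side of \eqref{eq:claim} divided by its right side.
\begin{enumerate}
\item[(a)] Use the GIN filter $t\I+\A$ \cite{xu}, with $t\ge1$. Let the graph be a single edge, delete that edge, and let $X=(1,1)^T$. Then
\[
\rho=\frac{(1+q+\dots+q^{L-1})^2}{L},\qquad q=\frac{t}{t+1}.
\]
Thus $\rho=9/8$ for $t=1$, $L=2$, and $\rho\to L$ as $t\to\infty$.
\item[(b)] Use the GCN filter $\tilde{\mathbf{D}}^{-1/2}(\A+\I)\tilde{\mathbf{D}}^{-1/2}$ \cite{kipf}, where $\tilde{\mathbf{D}}$ is the degree matrix of $\A+\I$. Let the graph be two disjoint $k$-cliques with $k\ge2$, add a perfect matching between them, and let $X$ be the indicator of one clique. Then
\[
\rho=\frac{(1+q+\dots+q^{L-1})^2}{2L-1},\qquad q=\frac{k-1}{k+1}.
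\]
Thus $\rho=49/48$ for $k=7$, $L=2$, and $\rho\to L^2/(2L-1)>1$ as $k\to\infty$.
\end{enumerate}
\end{proposition}

The computations are in Appendix~\ref{pf:counter}. Deterministic inputs are explicitly allowed in \cite[Remark~1]{zhang}. They are not essential here, since multiplying $X$ by a positive square-integrable random variable leaves $\rho$ unchanged.

In example (a) we have $\beta=\alpha$. One might hope to improve \eqref{eq:main} when the input is poorly aligned with the perturbation, that is, when $\beta/\alpha$ is small. However, the first activation can realign the signal completely.

\begin{proposition}[Sharpness]\label{prop:sharp}
Let $L\ge1$, $r\in[0,1]$ and $\eta\in(0,1)$. There is an instance of (A1)--(A3) on two vertices, with one added edge, such that $d=M=C=\max(\|\G\|,\|\G_p\|)=1$ and
\[
\alpha=\eta,\qquad\beta=r\eta,\qquad\Delta=\big(1-(1-r\eta)(1-\eta)^{L-1}\big)^2 .
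\]
Hence, if a bound $\Delta\le dM^2\alpha^2f(L,\beta/\alpha)$ holds for all instances with $\alpha>0$, then $f(L,r)\ge(L-1+r)^2$.
\end{proposition}

Both \eqref{eq:claim} and \eqref{eq:main} have this form, and \eqref{eq:main} has $f(L,r)=(L-1+r)^2$. So Theorem~\ref{thm:main} is optimal among such bounds, at every depth and every value of $\beta/\alpha$. We can now say precisely how much of \eqref{eq:claim} survives. If $\alpha=0$, then $\Delta=0$ by \eqref{eq:main}, so we may suppose that $\alpha>0$.

\begin{corollary}[Range of Validity of the Original Bound]\label{cor:range}
Assume (A1)--(A3) and $\alpha>0$. Put $r=\beta/\alpha\in[0,1]$ and $\kappa=C/\max(\|\G\|,\|\G_p\|)\ge1$.
\begin{enumerate}
\item[(a)] Inequality \eqref{eq:claim} holds after its right side is multiplied by $L$. No smaller factor works for all networks of depth $L$.
\item[(b)] Inequality \eqref{eq:claim} holds for all instances with given $(L,r,\kappa)$ if and only if
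\begin{equation}\label{eq:range}
(L-1+r)^2\le\kappa^{2L-2}(L-1+r^2).
\end{equation}
This condition holds for all $L$ and $r$ exactly when $\kappa\ge\sqrt2$. For $\kappa=1$, it holds exactly when $L=1$ or $(L,r)=(2,0)$.
\end{enumerate}
\end{corollary}

Appendices~\ref{pf:sharp} and~\ref{pf:range} contain the proofs of these two results.

\begin{remark}
The right side of \eqref{eq:main} lies between $(1-1/L)^2$ and $1$ times the worst-case expression $dM^2L^2\alpha^2$. Under (A1)--(A3) alone, knowledge of $\beta$ can therefore save the contribution of one layer. It cannot turn $L^2$ into $L$, as \eqref{eq:claim} suggests.
\end{remark}

\section{Conclusion}

The multilayer stability theorem of \cite{zhang} is false as stated, because errors from different layers can reinforce one another. Its optimal replacement holds under the same hypotheses and follows from a single potential inequality. Better dependence on depth requires further information about the filter, the activations or the hidden features. Our results do not bear on the experimental findings of \cite{zhang}, and the attack objective $\beta^2$ used there remains the exact expected perturbation of a linear filter on one signal.

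\appendix

\section{Summary of notation}

\begin{center}
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$\G,\ \G_p,\ \Eg$ & original filter, perturbed filter, and $\G-\G_p$\\
$c_l,\ M$ & $C_\sigma\|\Th^{(l)}\|$ and $C^{L-1}c_1\cdots c_L$\\
$\alpha^2,\ \beta^2$ & $\|\Eg\|^2\tr\K$ and $\langle\K,\Eg^T\Eg\rangle$\\
$\Delta$ & $\E\|X^{(L)}-X_p^{(L)}\|_F^2$\\
$\one,\ \mathbf{J},\ \I$ & all-ones vector, all-ones matrix, identity matrix\\
\bottomrule
\end{tabular}
\end{center}

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}

\begin{proof}
Define $\Phi_l$ by \eqref{eq:pot}, and let $1\le l\le L-1$. Since $\G X^{(l)}-\G_pX_p^{(l)}=\G_p(X^{(l)}-X_p^{(l)})+\Eg X^{(l)}$,
\begin{align*}
\Phi_l&\le C\|X^{(l)}-X_p^{(l)}\|_F+(L-l)\|\Eg\|\|X^{(l)}\|_F&&\text{by (A1)}\\
&\le c_l\Big(C\|\G X^{(l-1)}-\G_pX_p^{(l-1)}\|_F+(L-l)\|\Eg\|\|\G X^{(l-1)}\|_F\Big)&&\text{by \eqref{eq:lip}}\\
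&\le c_lC\,\Phi_{l-1}&&\text{by (A1).}
\end{align*}
Using \eqref{eq:lip} for the last layer, we get $\|X^{(L)}-X_p^{(L)}\|_F\le c_L\Phi_{L-1}\le M\Phi_0$, which is \eqref{eq:point}. The triangle inequality in $L^2$ and \eqref{eq:mom} then give $\sqrt\Delta\le M\sqrt d\,\big((L-1)\alpha+\beta\big)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:counter}}\label{pf:counter}

\begin{proof}
In both examples the filters and the input have nonnegative entries, so ReLU acts as the identity. As $X$ is deterministic,
\[
\Delta=\|\G^LX-\G_p^LX\|_F^2,\qquad\alpha=\|\Eg\|\|X\|_F,\qquad\beta=\|\Eg X\|_F .
\]

(a) Here $\G=t\I+\A$, $\G_p=t\I$ and $\Eg=\A=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. Since $\A X=X$ and $\|\A\|=1$, we have $C=t+1$ and $\alpha^2=\beta^2=2$. The left and right sides of \eqref{eq:claim} are therefore
\[
2\big((t+1)^L-t^L\big)^2\qquad\text{and}\qquad 2L(t+1)^{2L-2}.
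\]
For $t=1$, $L=2$ these are $18$ and $16$. The formula for $\rho$ follows from $(t+1)^L-t^L=(t+1)^{L-1}\sum_{j=0}^{L-1}q^j$.

(b) Both graphs are regular. Ordering the vertices along the matching, we have in $k\times k$ blocks
\[
\G=\frac1k\begin{pmatrix}\mathbf{J}&0\\0&\mathbf{J}\end{pmatrix},\qquad
\G_p=\frac1{k+1}\begin{pmatrix}\mathbf{J}&\I\\\I&\mathbf{J}\end{pmatrix}.
\]
Let $\mathbf{s}$ equal $1$ on the clique that supports $X$ and $-1$ on the other. Then $\G\one=\G_p\one=\one$, $\G\mathbf{s}=\mathbf{s}$ and $\G_p\mathbf{s}=q\mathbf{s}$. The orthogonal complement of $\{\one,\mathbf{s}\}$ consists of the vectors that sum to zero on each clique. On it $\G$ vanishes, while $\G_p$ swaps the two blocks and divides by $k+1$. Hence $C=1$ and $\|\Eg\|=\max\{1-q,\frac1{k+1}\}=1-q$.

Since $X=(\one+\mathbf{s})/2$, $\|X\|_F^2=k$ and $\|\mathbf{s}\|_F^2=2k$, we obtain
\[
\Delta=\tfrac k2(1-q^L)^2,\qquad\alpha^2=k(1-q)^2,\qquad\beta^2=\tfrac k2(1-q)^2 .
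\]
The right side of \eqref{eq:claim} is $\frac k2(2L-1)(1-q)^2$, which gives the formula for $\rho$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sharp}}\label{pf:sharp}

\begin{proof}
Start with two isolated vertices and add the edge between them. Use the adjacency matrix as the shift operator, with the polynomial filter
\[
g(\lambda)=1-\tfrac\eta2\big((1-r)\lambda+(1+r)\lambda^2\big),
\]
for which $g(0)=1$, $g(1)=1-\eta$ and $g(-1)=1-r\eta$. The vectors $\mathbf{u}=(1,1)^T/\sqrt2$ and $\mathbf{v}=(1,-1)^T/\sqrt2$ are eigenvectors of $\A_p$ with eigenvalues $1$ and $-1$. Thus
\[
\G=\I,\qquad\G_p\mathbf{u}=(1-\eta)\mathbf{u},\qquad\G_p\mathbf{v}=(1-r\eta)\mathbf{v}.
\]
Take all widths and weights equal to $1$, the activations $\sigma^{(l)}(z)=|z|$, and the input $X=\mathbf{v}$. Then (A1)--(A3) hold with $C=C_\sigma=1$, and $\alpha=\eta$, $\beta=r\eta$. The first activation turns $\mathbf{v}$ into $\mathbf{u}$, so
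\[
X^{(L)}=\mathbf{u},\qquad X_p^{(L)}=(1-r\eta)(1-\eta)^{L-1}\mathbf{u}.
\]
This gives the stated value of $\Delta$. Any valid $f$ satisfies $f(L,r)\ge\Delta/\eta^2$, and $\Delta/\eta^2\to(L-1+r)^2$ as $\eta\to0$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:range}}\label{pf:range}

\begin{proof}
(a) By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
(L-1+r)^2\le L(L-1+r^2).
\end{equation}
Together with \eqref{eq:main}, this gives the bound. The factor $L$ is optimal by Proposition~\ref{prop:sharp} with $r=1$.

(b) The right side of \eqref{eq:claim} is $dM^2\alpha^2(L-1+r^2)$. Applying Theorem~\ref{thm:main} with $C/\kappa$ in place of $C$ gives $\Delta\le dM^2\alpha^2\kappa^{2-2L}(L-1+r)^2$. So \eqref{eq:range} implies \eqref{eq:claim}.

Conversely, take the instances of Proposition~\ref{prop:sharp} and choose $C=\kappa$ in (A1). Then \eqref{eq:claim} reads $\Delta/\eta^2\le\kappa^{2L-2}(L-1+r^2)$, and letting $\eta\to0$ gives \eqref{eq:range}.

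If $\kappa\ge\sqrt2$, then $\kappa^{2L-2}\ge2^{L-1}\ge L$, and \eqref{eq:range} follows from \eqref{eq:cs}. The case $L=2$, $r=1$ shows that $\kappa\ge\sqrt2$ is necessary. Finally, for $\kappa=1$ condition \eqref{eq:range} is $(L-1)(L-2+2r)\le0$, which holds exactly when $L=1$ or $(L,r)=(2,0)$.
\end{proof}

\end{document}
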